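# A DOUBLY EXPONENTIAL THRESHOLD FOR A SELF-ADAPTIVE ALGORITHM WITH SUMMABLE VISCOSITY ON ODD SPLIT GENERALIZED MIXED EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Osisiogu, Adum and Izuchukwu solve split generalized mixed equilibrium problems by a self-adaptive algorithm with resolvent parameters $r_n$ and viscosity weights $\alpha_n$, where $\sum\alpha_n=\infty$. We study whether this condition can be removed when the data are odd, as classical results for constant steps suggest. Suppose that $\sum\alpha_n<\infty$ and that $|r_n-r_*|$ is positive and shrinks at least by a fixed factor at each step. Among such sequences, we characterize those for which the algorithm converges strongly on every odd problem. If $|r_n-r_*|=c\exp(-\exp(n^p))$, this happens exactly when $p\ge 1/2$. Our counterexamples are linear and have a unique solution. They exist, in particular, for $r_n=r_*+2^{-n}$. When $r_n$ is constant, strong convergence holds on every odd problem.

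*Key words and phrases:* Split generalized mixed equilibrium problems, self-adaptive step size, odd mappings, weak and strong convergence, counterexample.

*2020 Mathematics Subject Classification.* Primary 47J25, 47H09. Secondary 47H05, 49J40.

## 1. INTRODUCTION

Let $H$ be a real Hilbert space and let $C\subset H$ be nonempty, closed and convex. A mapping $T:C\to H$ is called

(i) *odd*, if $C=-C$ and $T(-x)=-Tx$;

(ii) *nonexpansive*, if $\|Tx-Ty\|\le\|x-y\|$;

(iii) *$\mu$-inverse strongly monotone*, where $\mu>0$, if $\langle Tx-Ty,x-y\rangle\ge\mu\|Tx-Ty\|^2$;

(iv) *relaxed $\eta$-$\alpha$ monotone* [5], if $\langle Tx-Ty,\eta(x,y)\rangle\ge\alpha(x-y)$, where $\eta:C\times C\to H$, and $\alpha:H\to\mathbb R$ is positively homogeneous of degree greater than one.

Each condition is required for all $x,y\in C$. As in [14, Lemma 3.1], we always assume in (iv) that $\eta(x,y)+\eta(y,x)=0$ and $\alpha(x-y)+\alpha(y-x)\ge0$.

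Take $T$ as in (iv), a bifunction $\phi$ with $\phi(x,y)+\phi(y,x)\le 0$, and a proper convex function $f$. Put
$$\Psi(x,y)=\phi(x,y)+\langle Tx,\eta(y,x)\rangle+f(y)-f(x).$$
For $s>0$, the associated resolvent is
$$T_sx=\Big\{u\in C:\ \Psi(u,y)+\tfrac1s\langle y-u,u-x\rangle\ge0\quad\forall y\in C\Big\}.\tag{1.1}$$

Now let $(C_i,\phi_i,T_i,f_i)$, $i=1,2$, be such data in Hilbert spaces $H_i$, with bifunctions $\Psi_i$ and resolvents $T^{(i)}_s$. Let $A:H_1\to H_2$ be bounded and linear, $F:H_1\to H_1$ be $\mu$-inverse strongly monotone, and $S:C_2\to C_2$ be nonexpansive. Osisiogu, Adum and Izuchukwu [14] introduced the Split Generalized Mixed Equilibrium Problem of finding $x\in C_1$ such that
$$\Psi_1(x,y)+\langle Fx,y-x\rangle\ge0\quad\forall y\in C_1,\tag{1.2}$$
$$Ax\in C_2,\qquad SAx=Ax,\qquad \Psi_2(Ax,y)\ge0\quad\forall y\in C_2.\tag{1.3}$$
We write $\Gamma$ for its solution set. We assume throughout that the resolvents have nonempty values, as any algorithm using them must. They are then single-valued by Lemma 2.2 below. Set $J_s=T_s^{(1)}(I-sF)$ and
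$$B_sx=A^*(I-ST_s^{(2)})Ax+(I-J_s)x,\qquad R_s(x)=\tfrac12\|(I-ST_s^{(2)})Ax\|^2+\tfrac12\|(I-J_s)x\|^2.$$
The method of [14] can be written as follows.

**Algorithm 1.1.** Given $x_1\in H_1$ and a contraction $g:H_1\to H_1$, compute for $n\ge1$:

(1) $y_n=\alpha_ng(x_n)+(1-\alpha_n)x_n$;

(2) $d_n=B_{r_n}y_n$ and $\tau_n=\lambda_nR_{r_n}(y_n)/\|d_n\|^2$, with $\tau_n=1$ if $d_n=0$;

(3) $x_{n+1}=y_n-\tau_nd_n$.

**Remark 1.1.** Our $\lambda_n$ is the product $\beta_nt_n$ of [14]. The numerator $h+l$ is printed there with the subscript $r$, but it is used with $r_n$ in [14, (3.15)–(3.16)]. We follow the latter usage. We define $A$, $F$ and $g$ on all of $H_1$ because the iterates may leave $C_1$.

Step sizes of this kind go back to Polyak [15]. They were applied to split problems by López *et al.* [11], Moudafi and Thakur [13], and Shehu and Iyiola [16]. Theorem 3.3 of [14] asserts strong convergence of Algorithm 1.1 when $0<r\le r_n\le b<2\mu$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. We ask whether the iterates still converge strongly, to some point of $\Gamma$, without the last condition.

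For general data one expects a negative answer, in view of the examples of Genel and Lindenstrauss [6], Güler [7] and Hundal [8]. Those examples are nonlinear and lack symmetry. With symmetry, the classical answer is positive. Bruck [3] proved strong convergence of gradient flows of even convex functions, and Baillon, Bruck and Reich [1] proved it for the iterates of odd averaged mappings.

We call (1.2)–(1.3) *odd* if $F$, $S$ and all the resolvents $T_s^{(i)}$ are odd. In that case $0\in\Gamma$. We call it *linear* if $C_i=H_i$, $\phi_i=0$, $f_i=0$, $\eta(x,y)=x-y$, $\alpha=0$, and $T_1,T_2,F,S$ are bounded linear operators. Linear problems are odd. The theorem of [1] covers odd problems when $\alpha_n=0$, $r_n$ is constant and $\tau_n$ is replaced by a small constant. It does not cover the self-adaptive step, whose iteration map need not be nonexpansive.

Our answer involves the following notion.

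**Definition 1.1.** A sequence $\{\delta_n\}$ is *moderate* if there are real numbers $U_n$ such that
$$\sum_n(U_{n+1}-U_n)^2<\infty\qquad\text{and}\qquad\delta_n\ge\exp(-\exp U_n)\quad\text{for all }n.$$

Put $\operatorname{gap}_1=1$ and
$$\operatorname{gap}_n=\min_{m<n}|r_n-r_m|\quad(n\ge2),\qquad \operatorname{osc}_n=\sup_{k,m\ge n}|r_k-r_m|.$$
For summable $\{\alpha_n\}$ and the parameter ranges of Assumption 3.1, we prove the following.

(a) If $\{\operatorname{gap}_n\}$ is moderate, then Algorithm 1.1 fails to converge strongly on some linear problem (Theorem 3.3).

(b) If $\{\operatorname{osc}_n\}$ is not moderate, then it converges strongly on every odd problem (Theorem 3.4).

When $0<|r_{n+1}-r_*|\le q|r_n-r_*|$ for some $q<1$, exactly one of (a) and (b) applies. This gives the threshold $\exp(-\exp\sqrt n)$ of the abstract. For constant $r_n$, statement (b) extends the Hilbert space result of [1] to the self-adaptive step.

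**Remark 1.2.** The closest earlier linear counterexamples known to us are the products of three orthogonal projections of Kopecká and Müller [10], which build on work of Paszkiewicz. These switch forever between different operators. In our example, $B_{r_n}$ may converge to a single operator in norm, faster than any geometric sequence. Such an example needs the nonexpansive mapping $S$, a resolvent that is not a proximal mapping, and unbounded steps (see Proposition 3.6 for the precise statement). These are three features that [14] combines. A different boundary case, that of vanishing resolvent parameters, is studied in [17].

## 2. PRELIMINARIES

We collect the elementary facts used below.

**Lemma 2.1.**

(i) *Given $\nu>0$, the numbers in Definition 1.1 can be chosen so that $U_n\ge\log n$ and $0\le U_{n+1}-U_n\le\nu$ for all $n$.*

(ii) *If $\{\delta_n\}$ is moderate, $c>0$, and a positive sequence satisfies $\delta_n'\ge c\delta_n$ for large $n$, then $\{\delta'_n\}$ is moderate.*

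(iii) *For $p>0$, the sequence $\exp(-\exp(n^p))$ is moderate if and only if $p<1/2$.*

*Proof.* (i) Replace $U_n$ by $|U_1|+\sum_{i<n}|U_{i+1}-U_i|+\log n$. Then replace the new $U_n$ by $U_{\max\{n,n_0\}}$, with $n_0$ large.

(ii) Choose $U_n\ge0$ and add a large constant.

(iii) If $p<1/2$, take $U_n=n^p$. Conversely, square-summable increments give $U_n=o(\sqrt n)$ by the Cauchy–Schwarz inequality. ■

The next lemma is standard; compare [14, Lemmas 3.1 and 3.2].

**Lemma 2.2.** *The resolvent (1.1) is single-valued, and for $s,t>0$,*
$$\Big\langle\frac{x-T_sx}{s}-\frac{y-T_ty}{t},\,T_sx-T_ty\Big\rangle\ge0.\tag{2.1}$$
*Moreover,*
$$\|T_tx-T_sx\|\le\frac{|t-s|}{s}\|x-T_sx\|,\qquad\|J_tx-J_sx\|\le\frac{|t-s|}{s}\|x-J_sx\|.\tag{2.2}$$

*Proof.* The expression $\langle Tu-Tv,\eta(u,v)\rangle$ is symmetric in $u,v$. It is therefore at least $\frac12(\alpha(u-v)+\alpha(v-u))\ge0$, and so $\Psi(u,v)+\Psi(v,u)\le0$. For $u\in T_sx$ and $v\in T_ty$, test each defining inequality at the other point and add. This gives (2.1), and taking $s=t$, $x=y$ gives $u=v$.

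For either $(u,v)=(T_sx,T_tx)$ or $(u,v)=(J_sx,J_tx)$, inequality (2.1) yields $\langle (x-u)/s-(x-v)/t,u-v\rangle\ge0$. That is, $\|u-v\|^2\le(t/s-1)\langle x-u,u-v\rangle$, which implies (2.2). ■

In particular, $T_s$ is firmly nonexpansive. For $0<s<2\mu$, the mappings $J_s$ and $ST_s^{(2)}$ are nonexpansive, so $B_s$ is continuous and monotone. The definitions also give
$$\Gamma=\{z:\ J_sz=z,\ T_s^{(2)}Az=Az,\ SAz=Az\}.$$

**Lemma 2.3.** [2]

(i) *If $B:H\to H$ is continuous and monotone, $y_n\rightharpoonup z$ and $By_n\to0$, then $Bz=0$.*

(ii) (Opial) *Let $\emptyset\ne\Gamma\subset H$. If $\|y_n-z\|$ converges for every $z\in\Gamma$ and all weak sequential cluster points of $\{y_n\}$ lie in $\Gamma$, then $\{y_n\}$ converges weakly to a point of $\Gamma$.*

## 3. MAIN RESULTS

**Assumption 3.1.** The parameters satisfy:

(i) $\alpha_n\in[0,1)$ and $\sum\alpha_n<\infty$;

(ii) $0<\lambda_-\le\lambda_n\le\lambda_+<2$;

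(iii) $0<r\le r_n\le b<2\mu$.

The *capped algorithm* is Algorithm 1.1 with $\tau_n$ replaced by $\min\{\tau_n,\bar\tau\}$, for a fixed $\bar\tau>0$. For either algorithm we write
$$E_n=\langle d_n,y_n\rangle,\qquad\sigma_n=\sum_{i<n}\tau_i,\qquad\varepsilon_n=y_{n+1}-x_{n+1},$$
so that $y_{n+1}=y_n-\tau_nd_n+\varepsilon_n$. The letter $K$ denotes constants that do not depend on the indices and may change from line to line.

**Lemma 3.1.** *Let the problem be odd and let Assumption 3.1 hold. For Algorithm 1.1 and for the capped algorithm:*

(i) *$\inf\tau_n>0$, $0\le E_n\to0$, and the series $\sum\|\varepsilon_n\|$, $\sum\tau_nE_n$ and $\sum\|y_{n+1}-y_n\|^2$ converge;*

(ii) *$\|y_n\|$ converges, and $\{y_n\}$ converges weakly to a point of $\Gamma$;*

(iii) *$\|d_n\|\le K\sqrt{E_n}$, and for all $m,n$,*
$$\langle d_m,y_n\rangle+\langle d_n,y_m\rangle\ge-E_m-E_n-K|r_m-r_n|\sqrt{E_n}.\tag{3.1}$$

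*Proof.* For $z\in\Gamma$ and $s\in[r,b]$, expanding squares gives
$$\begin{aligned}\langle B_sx,x-z\rangle=R_s(x)&+\tfrac12\big(\|Ax-Az\|^2-\|ST_s^{(2)}Ax-Az\|^2\big)\\&+\tfrac12\big(\|x-z\|^2-\|J_sx-z\|^2\big).\end{aligned}\tag{3.2}$$
Since $S$ and $J_s$ are nonexpansive and $T_s^{(2)}$ is firmly nonexpansive,
$$\langle B_sx,x-z\rangle\ge R_s(x)+\tfrac12\|Ax-T_s^{(2)}Ax\|^2.\tag{3.3}$$
Hence $B_s^{-1}(0)=\Gamma$. Also $\|B_sx\|^2\le2(1+\|A\|^2)R_s(x)$. This gives $\inf\tau_n>0$ and, by (3.3) with $z=0$, $\|d_n\|\le K\sqrt{E_n}$.

(i) As $\tau_n\|d_n\|^2\le\lambda_+R_{r_n}(y_n)$, inequality (3.3) implies
$$\|x_{n+1}-z\|^2\le\|y_n-z\|^2-(2-\lambda_+)\tau_n\langle d_n,y_n-z\rangle.\tag{3.4}$$
If $c_g<1$ is the contraction constant of $g$, then
$$\|x_{n+1}\|\le\|y_n\|\le\max\{\|x_n\|,\ \|g(0)\|/(1-c_g)\}.$$
Thus the iterates are bounded and $\|\varepsilon_n\|\le K\alpha_{n+1}$. Replacing $x_{n+1}$ by $y_{n+1}$ in (3.4) therefore costs a summable error. It follows that $\|y_n-z\|$ converges for each $z\in\Gamma$ and that $\sum\tau_nE_n<\infty$. The rest of (i) follows from $\inf\tau_n>0$ and $\tau_n^2\|d_n\|^2\le2\tau_nE_n$.

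(ii) By (2.2) and (3.3),
$$\|B_sy_n-d_n\|\le K|s-r_n|\sqrt{E_n}\qquad(r\le s\le b).\tag{3.5}$$
Hence $B_ry_n\to0$, and Lemma 2.3 applies.

(iii) Since $B_{r_m}$ is odd and monotone, $\langle d_m+B_{r_m}y_n,y_m+y_n\rangle\ge0$. Now use (3.5). ■

The next lemma concerns arbitrary sequences. Its two-index argument is modelled on those of Crandall and Liggett [4] and Kobayashi [9]. The use of oddness to control inner products of iterates comes from [1, 3].

**Lemma 3.2.** *Let $p\le q\le k$. Suppose that $\|y_n\|\le Y$ and $c_n\ge0$ for $p\le n\le k$, that $y_{n+1}=y_n-\tau_nu_n+\varepsilon_n$ with $\tau_n>0$ for $p\le n<k$, and that*
$$\langle u_m,y_n\rangle+\langle u_n,y_m\rangle\ge-c_m-c_n\qquad(p\le m<n\le k).\tag{3.6}$$
*Then*
$$\langle y_p,y_q\rangle\ge\min_{p\le n\le k}\|y_n\|^2-2\sum_{n=p}^{k-1}\big(\tau_nc_n+Y\|\varepsilon_n\|\big)-\big(c_k+Y\|u_k\|\big)\sum_{n=p}^{q-1}\tau_n.$$

*Proof.* Put $\zeta=c_k+Y\|u_k\|$ and $W_n=\sum_{i=n}^{k-1}(\tau_ic_i+Y\|\varepsilon_i\|)$. For $p\le m\le n\le k$, define
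$$G(m,n)=\langle y_m,y_n\rangle+W_m+W_n+\zeta\sum_{i=m}^{n-1}\tau_i.$$
If $m<n$, then
$$\begin{aligned}G(m,n)-G(m+1,n)&\ge\tau_m\big[\langle u_m,y_n\rangle+c_m+\zeta\big],\\ G(m,n)-G(m,n+1)&\ge\tau_n\big[\langle u_n,y_m\rangle+c_n-\zeta\big]\qquad(n<k).\end{aligned}$$
For $n<k$, the two brackets have nonnegative sum by (3.6), so one of them is nonnegative. For $n=k$, the first bracket is nonnegative by (3.6) and the choice of $\zeta$.

Thus, whenever $m<n$, we can raise one index without increasing $G$ and without passing $k$. Starting from $(p,q)$, we reach a pair $(n,n)$ in finitely many steps. Hence $G(p,q)\ge G(n,n)\ge\|y_n\|^2$. Since $W_q\le W_p$, the result follows. ■

We now give the counterexample. We prescribe the orbit first and then build data that produce it. The divisions by $r_n-r_m$ in the proof resemble those of Loewner interpolation [12].

**Theorem 3.3.** *Let $\{\lambda_n\}$ and $\{r_n\}$ satisfy Assumption 3.1 (ii), (iii), and suppose that $\{\operatorname{gap}_n\}$ is moderate. Then there are a linear problem in separable Hilbert spaces and a point $x_1$ with the following properties.*

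(i) *$\Gamma=\{0\}$, $T_1=F=0$, $A$ is Hilbert–Schmidt, $T_2$ is skew-adjoint, and $S=(I+M)^{-1}$ for a bounded linear monotone operator $M$.*

(ii) *For $g=0$ and every $\{\alpha_n\}$ satisfying Assumption 3.1 (i), Algorithm 1.1 generates a sequence with $x_n\rightharpoonup0$ and $\inf\|x_n\|>0$.*

*Proof.* **Step 1: the orbit.** Fix $\chi\in C^1(\mathbb R)$ supported in $[0,1/10]$ with $\|\chi\|_{L^2}=1$. Put $Q=16/\lambda_-$, and choose $0<\nu\le1/10$ with $(\|\chi'\|_{L^2}+3)\nu\le1/Q$. Choose $U_n$ for $\{\operatorname{gap}_n\}$ as in Lemma 2.1 (i), and let $\Lambda_n=\exp(\exp U_n)$. Then
$$\Lambda_n\ge\exp n,\qquad|r_n-r_m|\ge(\Lambda_n\Lambda_m)^{-1}\quad(n\ne m).\tag{3.7}$$

Let $\{e_n\}$ be the standard basis of $\ell^2$. In $L^2(\mathbb R)\oplus\ell^2$, consider the unit vectors
$$\xi_n=\Big(\sqrt{1-\nu^24^{-n}}\,\chi(\cdot-U_n),\ \nu2^{-n}e_n\Big).$$
They converge weakly to $0$, because $U_n\to\infty$. The distances $\theta_n=\|\xi_n-\xi_{n+1}\|$ satisfy
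$$\theta_n\le\|\chi'\|_{L^2}(U_{n+1}-U_n)+3\nu2^{-n}\le1/Q,$$
so $\sum\theta_n^2<\infty$. Define
$$\rho_1=1,\qquad\rho_{n+1}=(1-Q\theta_n^2)\rho_n,\qquad v_n=\rho_n\xi_n,\qquad D_n=v_n-v_{n+1}.$$
Then $\rho_n$ decreases to some $\rho>0$, and $v_n\rightharpoonup0$. Moreover,
$$\|D_n\|^2=\rho_n^2\big(Q^2\theta_n^4+(1-Q\theta_n^2)\theta_n^2\big)\le2\rho_n^2\theta_n^2,\qquad\langle D_n,v_n\rangle\ge Q\rho_n^2\theta_n^2.$$
Looking also at the $e_n$ coordinate of $D_n$, we obtain
$$\rho\nu2^{-n}\le\|D_n\|\le1,\qquad\langle D_n,v_n\rangle\ge\frac8{\lambda_-}\|D_n\|^2.\tag{3.8}$$

Let $H_1$ be the closed linear span of the $v_n$. Let $v_n^*$ be the orthogonal projection onto $H_1$ of $(0,\,2^ne_n/(\nu\rho_n))$. Then $\langle v_n^*,v_n\rangle=1$, $\langle v_n^*,v_m\rangle=0$ for $m\ne n$, and $\|v_n^*\|\le2^n/(\nu\rho)$.

Write $n\sim m$ if $n\ne m$ and $|U_n-U_m|\le1/5$. Each index is related to finitely many others. If $m\ne n$ and $m\not\sim n$, then $v_m$ is orthogonal to both $v_n$ and $v_{n+1}$. Consequently,
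$$D_n=\langle D_n,v_n\rangle v_n^*+\sum_{m\sim n}\langle D_n,v_m\rangle v_m^*,\tag{3.9}$$
since the two sides lie in $H_1$ and have the same inner product with every $v_m$. For the same reason, each $v_n$ is a finite linear combination of the $v_m^*$.

**Step 2: the target values.** Since $\Lambda_k\ge\exp 1$, we can fix $L\ge2$ so large that, for all $k$,
$$4b\Lambda_k^{7-4L/5}\le1,\qquad64b^2\Lambda_k^{14-8L/5}\le\tfrac14\rho^2\nu^2\Lambda_k^{-L-2}.\tag{3.10}$$
Set
$$\hat\tau_n=\Lambda_n^L,\qquad\hat E_n=\frac{\langle D_n,v_n\rangle}{\hat\tau_n},\qquad\hat R_n=\frac{\|D_n\|^2}{\lambda_n\hat\tau_n}.$$
By (3.8) and $\|v_n\|\le1$,
$$\hat E_n\ge8\hat R_n,\qquad\hat R_n\ge\tfrac12\rho^2\nu^2\Lambda_n^{-L-2},\qquad\hat E_n^2/\hat R_n\le2\Lambda_n^{-L}.\tag{3.11}$$
We take $T_1=F=0$, so that $J_s=I$. We shall choose the remaining data so that
$$B_{r_n}v_n=D_n/\hat\tau_n,\qquad R_{r_n}(v_n)=\hat R_n\qquad(n\ge1).\tag{3.12}$$

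Let $H_2$ be the Hilbert sum of one copy of $\mathbb C$, regarded as a real plane, for each ordered pair $(n,m)$ with $n\sim m$, and one copy of $\mathbb R$ for each $k\ge1$. The operators $T_2$ and $M$ will act blockwise. Note that $T_s^{(2)}=(I+sT_2)^{-1}$, and that $B_s$ and $R_s$ are sums of contributions from the blocks.

**Step 3: the planar blocks.** On the block $(n,m)$, put $a_{nm}=(\Lambda_n\Lambda_m)^{-1}$ and
$$(Ax)_{nm}=a_{nm}\big(\langle x,v_n^*\rangle+i\langle x,v_m^*\rangle\big).$$
Let $T_2$ act as multiplication by $i\omega$ and $M$ as multiplication by $-ir_m\omega$, where the real number $\omega=\omega_{nm}$ is chosen below. Then $I-ST_s^{(2)}$ acts as multiplication by
$$w_{nm}(s)=1-\frac1{(1-ir_m\omega)(1+is\omega)}.$$
For $s\in[r,b]$, direct calculation and $|1-w_{nm}(s)|\le1$ give
$$\operatorname{Im}w_{nm}(s)=\frac{(s-r_m)\omega}{(1+r_m^2\omega^2)(1+s^2\omega^2)},\qquad\tfrac12|w_{nm}(s)|^2\le\operatorname{Re}w_{nm}(s)\le2b^2\omega^2.\tag{3.13}$$
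In particular, $w_{nm}(r_m)$ is real: at this parameter, $S$ cancels the rotation produced by the resolvent.

Define
$$\kappa_{nm}=\frac{\langle D_n,v_m\rangle}{\hat\tau_na_{nm}^2(r_n-r_m)}.$$
Since $\exp(1/5)<5/4$, we have $\Lambda_m\le\Lambda_n^{5/4}$ and $\Lambda_n\le\Lambda_m^{5/4}$. Hence, by (3.7) and (3.8),
$$|\kappa_{nm}|\le\Lambda_n^{-L}(\Lambda_n\Lambda_m)^3\le\Lambda_k^{7-4L/5}\qquad\text{for both }k=n\text{ and }k=m.\tag{3.14}$$
By (3.10), $4b|\kappa_{nm}|\le1$. The intermediate value theorem therefore gives $\omega$ with
$$\frac{\omega}{(1+r_m^2\omega^2)(1+r_n^2\omega^2)}=\kappa_{nm},\qquad|\omega|\le4|\kappa_{nm}|\le1/b.$$

With this choice, the block $(n,m)$ contributes
$$a_{nm}^2\operatorname{Re}w_{nm}(r_n)\,v_n^*+\frac{\langle D_n,v_m\rangle}{\hat\tau_n}\,v_m^*$$
to $B_{r_n}v_n$. It contributes $a_{nm}^2w_{nm}(r_m)v_m^*$ to $B_{r_m}v_m$, and nothing to $B_{r_k}v_k$ for any other $k$. Thus the planar blocks together contribute
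$$E_k^0v_k^*+\sum_{m\sim k}\frac{\langle D_k,v_m\rangle}{\hat\tau_k}v_m^*\tag{3.15}$$
to $B_{r_k}v_k$, where
$$E_k^0=\sum_{m\sim k}a_{km}^2\big(\operatorname{Re}w_{km}(r_k)+w_{mk}(r_k)\big).$$
Let $R_k^0$ be their total contribution to $R_{r_k}(v_k)$. Since $\sum_ma_{km}^2\le1$, we obtain from (3.13), (3.14), (3.10) and (3.11) that
$$0\le R_k^0\le E_k^0\le64b^2\Lambda_k^{14-8L/5}\le\tfrac12\hat R_k.\tag{3.16}$$

**Step 4: the one-dimensional blocks.** Put $E_k'=\hat E_k-E_k^0$ and $R_k'=\hat R_k-R_k^0$. By (3.11) and (3.16),
$$7\hat R_k\le E_k'\le\hat E_k,\qquad\tfrac12\hat R_k\le R_k'\le\hat R_k.$$
Define $w_k$ and $a_k>0$ by
$$w_k=\frac{2R_k'}{E_k'}\in(0,2/7],\qquad a_k^2=\frac{(E_k')^2}{2R_k'}\le2\Lambda_k^{-L}.$$
On the block $k$, put $(Ax)_k=a_k\langle x,v_k^*\rangle$, $T_2=0$ and $M=w_k/(1-w_k)$. Then $I-ST_s^{(2)}$ is multiplication by $w_k$. This block contributes $E_k'v_k^*$ to $B_{r_k}v_k$ and $R_k'$ to $R_{r_k}(v_k)$. It contributes nothing at any other $v_n$. Together with (3.9) and (3.15), this proves (3.12).

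**Step 5: conclusion.** By (3.7),
$$\sum_{n,m}a_{nm}^2(4^n+4^m)+\sum_ka_k^24^k<\infty,$$
so $A$ is Hilbert–Schmidt. The operators $T_2$ and $M$ are bounded, $T_2$ is skew-adjoint, and $M$ is monotone. If $z\in\Gamma$, then $SAz=Az$, and the one-dimensional blocks give $\langle z,v_k^*\rangle=0$ for all $k$. By the last sentence of Step 1, $z=0$. This proves (i).

By (3.12), the self-adaptive step at $v_n$, with parameters $r_n$ and $\lambda_n$, equals $\hat\tau_n$. It sends $v_n$ to $v_n-D_n=v_{n+1}$. For a linear problem, multiplying the current point by a positive scalar does not change the step size. Taking $x_1=v_1$ and $g=0$, we therefore get
$$x_n=v_n\prod_{j<n}(1-\alpha_j).$$
The product has a positive limit, which proves (ii). ■

By Lemma 2.1, the theorem applies to $r_n=r_*+1/n$, to $r_n=r_*+2^{-n}$ and to $r_n=r_*+1/n!$. The next result shows that the decay allowed in Definition 1.1 cannot be made faster, even with nonlinear odd data.

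**Theorem 3.4.** *Let the problem be odd and let Assumption 3.1 hold. If $\{\operatorname{osc}_n\}$ is not moderate, then for every $x_1$ and every contraction $g$, Algorithm 1.1 converges strongly to a point of $\Gamma$. In particular, this holds if $\{r_n\}$ is eventually constant.*

*Proof.* By Lemma 3.1, $y_n\rightharpoonup z\in\Gamma$, $\|y_n\|\to\rho$ for some $\rho$, and $x_n-y_n\to0$. Suppose that the convergence is not strong, so that $\rho>\|z\|$. We show that $\{\operatorname{osc}_n\}$ is moderate.

**Step 1: a point with very small $E_q$ is far from the earlier iterates.** Lemma 3.1 (iii) gives $\langle d_i,y_q\rangle\ge-E_i-K\sqrt{E_q}$ for all $i,q$. Summing the iteration over $m\le i<p$, we get
$$\langle y_p,y_q\rangle\le\langle y_m,y_q\rangle+\sum_{i\ge m}\big(\tau_iE_i+K\|\varepsilon_i\|\big)+K\sigma_p\sqrt{E_q}.$$
Let $p,q\to\infty$ first and then $m\to\infty$. This shows that
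$$p_j,q_j\to\infty,\quad\sigma_{p_j}^2E_{q_j}\to0\quad\Longrightarrow\quad\limsup_j\,\langle y_{p_j},y_{q_j}\rangle\le\|z\|^2.\tag{3.17}$$
We have $\sigma_n\to\infty$ and $\rho>\|z\|$. Applying (3.17) with $p_j=q_j$, we conclude that $E_n>\sigma_n^{-3}$ for all large $n$.

**Step 2: division into blocks.** Choose $n_1$ such that this inequality holds for $n\ge n_1$, $\sigma_{n_1}\ge2$, and $\sum_{n\ge n_1}\tau_nE_n\le1$. Let $n_{j+1}$ be the least $n>n_j$ with $E_n\le\sigma_{n_j}^{-3}$. It exists because $E_n\to0$. For $n_j\le n<n_{j+1}$ we have $E_n>\sigma_{n_j}^{-3}$, and hence
$$\sigma_{n_{j+1}}\le\sigma_{n_j}+\sigma_{n_j}^3\le\sigma_{n_j}^4.\tag{3.18}$$
By (3.17),
$$\limsup_j\,\langle y_{n_j},y_{n_{j+1}}\rangle\le\|z\|^2.\tag{3.19}$$
Thus, for large $j$,
$$\rho^2-\|z\|^2\le\|y_{n_{j+1}}-y_{n_j}\|^2\le(n_{j+1}-n_j)\sum_{n=n_j}^{n_{j+1}-1}\|y_{n+1}-y_n\|^2.$$
Lemma 3.1 (i) now gives
$$\sum_j\frac1{n_{j+1}-n_j}<\infty.\tag{3.20}$$

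**Step 3: the parameters must keep varying.** Apply Lemma 3.2 with
$$(p,q,k)=(n_j,n_{j+1},n_{j+2}),\qquad u_n=d_n,\qquad c_n=E_n+K\operatorname{osc}_p\sqrt{E_n}.$$
Condition (3.6) holds by (3.1). The last term in the lemma is at most $K\sigma_q\sqrt{E_k}\le K\sigma_q^{-1/2}$, which tends to zero. By the Cauchy–Schwarz inequality,
$$\sum_{n=p}^{k-1}\tau_n\sqrt{E_n}\le\sqrt{\sigma_k}\Big(\sum_{n\ge p}\tau_nE_n\Big)^{1/2}=o(1)\sqrt{\sigma_k}.$$
Therefore
$$\langle y_{n_j},y_{n_{j+1}}\rangle\ge\rho^2-o(1)-o(1)\operatorname{osc}_{n_j}\sqrt{\sigma_{n_{j+2}}}.$$
Comparison with (3.19) shows that $\operatorname{osc}_{n_j}\sqrt{\sigma_{n_{j+2}}}\to\infty$.

The sequence $\{\operatorname{osc}_n\}$ is nonincreasing, so all its terms are positive. For large $j$ and $n_j\le n\le n_{j+1}$, we obtain from (3.18) that
$$\operatorname{osc}_n\ge\operatorname{osc}_{n_{j+1}}\ge\sigma_{n_{j+3}}^{-1}\ge\exp\big(-4^{j+2}\log\sigma_{n_1}\big).$$
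Put $U_{n_j}=(j+2)\log4+\log\log\sigma_{n_1}$. Interpolate linearly between these indices, and keep $U_n$ constant for $n\le n_1$. Then $\operatorname{osc}_n\ge\exp(-\exp U_n)$ for large $n$, and by (3.20),
$$\sum_n(U_{n+1}-U_n)^2=(\log4)^2\sum_j\frac1{n_{j+1}-n_j}<\infty.$$
By Lemma 2.1 (ii), $\{\operatorname{osc}_n\}$ is moderate. ■

**Corollary 3.5.** *Fix parameters satisfying Assumption 3.1. Suppose that $\delta_n=|r_n-r_*|$ satisfies $0<\delta_{n+1}\le q\delta_n$ for all $n$, where $q<1$. The following are equivalent:*

(i) *Algorithm 1.1 converges strongly for every odd problem, every $x_1$ and every contraction $g$;*

(ii) *it converges strongly for every linear problem and every $x_1$, with $g=0$;*

(iii) *$\{\delta_n\}$ is not moderate.*

*If $\delta_n=c\exp(-\exp(n^p))$ with $c,p>0$, these statements hold if and only if $p\ge1/2$.*

*Proof.* We have $\operatorname{osc}_n\le2\delta_n$, and $\operatorname{gap}_n\ge(1-q)\delta_n$ for $n\ge2$. By Lemma 2.1 (ii), Theorem 3.4 gives (iii) ⇒ (i), and Theorem 3.3 gives (ii) ⇒ (iii). The implication (i) ⇒ (ii) is immediate.

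For $\delta_n=c\exp(-\exp(n^p))$, the ratios $\delta_{n+1}/\delta_n$ are less than $1$ and tend to $0$, so a suitable $q$ exists. Now apply Lemma 2.1 (ii), (iii). ■

We next show which features of [14] are responsible for this sensitivity. Cases (i) and (ii) below impose no convergence or regularity condition on $\{r_n\}$. They include the symmetric instances of the split mixed equilibrium problem [14, (3.36)–(3.37)] and of the proximal split feasibility problem [13, 16].

**Proposition 3.6.** *Let the problem be odd and let Assumption 3.1 hold. The iterates converge strongly to a point of $\Gamma$ in each of the following cases:*

(i) *$S=I$;*

(ii) *$F=0$ and, for $i=1,2$, $\phi_i=0$, $T_i=0$, $C_i=-C_i$ and $f_i$ is even;*

(iii) *the capped algorithm is used and $\sum(r_n-r_*)^2<\infty$ for some $r_*$.*

*Proof.* It suffices to verify (3.6) for all $m<n$, with $u_n\to0$, $c_n\to0$ and $\sum\tau_nc_n<\infty$. Indeed, letting $k\to\infty$ in Lemma 3.2 then gives
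$$\inf_{q\ge p}\langle y_p,y_q\rangle\ge\lim_n\|y_n\|^2-o(1)\qquad(p\to\infty),$$
so $\{y_n\}$ is a Cauchy sequence.

(i) Take $u_n=d_n/r_n$, with steps $r_n\tau_n$ in place of $\tau_n$. Put
$$w_n=(y_n-J_{r_n}y_n)/r_n,\qquad Z=r_mw_m+r_nw_n,\qquad V=Fy_m+Fy_n.$$
By (2.1) and oddness, $\langle w_m+w_n-V,\ y_m+y_n-Z\rangle\ge0$. Also $\langle V,y_m+y_n\rangle\ge\mu\|V\|^2$, and $\|w_n\|^2\le KE_n$ by (3.3). Hence
$$\langle w_m+w_n,y_m+y_n\rangle\ge\langle w_m+w_n,Z\rangle-\frac{\|Z\|^2}{4\mu}\ge-K(E_m+E_n).$$
The same calculation applies in $H_2$, with $Ay_n$, $T_{r_n}^{(2)}$ and $V=0$. Adding the two estimates gives (3.6) with $c_n=KE_n$.

(ii) Extend $f_2$ by $+\infty$ outside $C_2$. Being even and convex, it is minimal at $0$. Put $P_n=T_{r_n}^{(2)}Ay_n$ and $w_n=Ay_n-P_n$, so that $w_n\in r_n\partial f_2(P_n)$. By (3.2), $\langle w_n,P_n\rangle\le E_n$. Therefore
$$\langle w_m,P_m+P_n\rangle\ge r_m\big(f_2(P_m)-f_2(-P_n)\big)\ge-r_m\big(f_2(P_n)-f_2(0)\big)\ge-\frac{r_m}{r_n}E_n.$$
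Let $h_n=Ay_n-SP_n=w_n+(I-S)P_n$. Since $I-S$ is odd and monotone, we get
$$\langle h_m+h_n,P_m+P_n\rangle\ge-K(E_m+E_n).$$
By (3.3), $\|h_n\|^2+\|w_n\|^2\le2E_n$. Hence the same bound, with a larger $K$, holds when $P_m+P_n$ is replaced by $Ay_m+Ay_n$. The argument in $H_1$ is the same, with $I$ in place of $S$. This gives (3.6) with $u_n=d_n$ and $c_n=KE_n$.

(iii) The mapping $B_{r_*}$ is odd and monotone. By (3.5), condition (3.6) holds with $u_n=d_n$ and $c_n=E_n+K|r_n-r_*|\sqrt{E_n}$. Since $\tau_n\le\bar\tau$, the Cauchy–Schwarz inequality gives $\sum\tau_nc_n<\infty$. ■

**Remark 3.1.** The data in Theorem 3.3 depend on $\{r_n\}$ and $\{\lambda_n\}$. Outside the class in Corollary 3.5, our two theorems do not decide every sequence. For example, neither applies to a nonconstant periodic $\{r_n\}$.

## 4. THE THRESHOLD OVER THE SOLUTION SET OF A VARIATIONAL INCLUSION

Let $C_2=H_2$, let $M_1:H_2\to2^{H_2}$ be maximal monotone, and let $F_2:H_2\to H_2$ be $\mu$-inverse strongly monotone. In [14, Section 4], the constraint $SAx=Ax$ in (1.3) is replaced by
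$$0\in M_1(Ax)+F_2(Ax),\tag{4.1}$$
and the algorithm is run with
$$S=(I+\vartheta M_1)^{-1}(I-\vartheta F_2),\qquad0<\vartheta<2\mu.\tag{4.2}$$
Such a mapping $S$ is averaged. This additional property does not change the threshold.

**Corollary 4.1.** *Fix $\vartheta\in(0,2\mu)$ and parameters as in Corollary 3.5. Algorithm 1.1 converges strongly for all $x_1$, all contractions $g$ and all odd problems with $S$ of the form (4.2) if and only if $\{|r_n-r_*|\}$ is not moderate.*

*Proof.* Sufficiency follows from Corollary 3.5, since (4.2) is nonexpansive. For necessity, use the problem of Theorem 3.3 with $F_2=0$ and $M_1=M/\vartheta$. This operator is monotone, continuous and everywhere defined, hence maximal monotone. Then (4.2) is exactly the mapping $S$ of that theorem. ■
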